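\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\w}{\boldsymbol{\omega}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}

\title{Sharp Width Thresholds for Solving Highly Oscillatory Interface Problems with Randomized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized neural networks (RaNNs) are very accurate on flower-shaped interfaces when the solution is manufactured. This paper determines how their width must grow with the number $K$ of petals when the data are prescribed instead. We consider the least-squares method with two $\tanh$ networks, hidden parameters drawn from a cube, and polynomially bounded output weights. If the interface is sampled uniformly in arclength, the critical width is $K^{8/3+o(1)}$. Below it, for every size of the cube, the relative $L^2$ error for a constant interface source tends to one, although a width independent of $K$ suffices to approximate the solution to any fixed accuracy. Above it, the method converges for all smooth sources and boundary values. The exponent is $14/5$ if the interface is sampled uniformly in the polar angle, and it drops to $2$ if the points are thinned out near the tips of the petals.
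\end{abstract}

\section{Introduction}
Elliptic interface problems describe conduction in composites, flow in layered media and the electrostatics of molecules, and their interfaces are often finely corrugated. Fitting a mesh to such a geometry is laborious. This is a main reason for the interest in randomized neural networks (RaNNs), which see the interface only through collocation points and are trained by linear least squares \cite{chi,liwang,luju}.

Hu and Wu \cite{huwu}, building on \cite{wuzhu}, proved a total error estimate for such a method. They place one $\tanh$ network of width $M$ on each side of the interface, draw the hidden parameters from $[-q,q]^{d+1}$, and bound a weighted $\ell^1$ norm of the output layer by $C_B$. Their second example, taken from \cite{liwang}, is the flower $r=0.4+0.2\sin(20\theta)$, on which $640$ unknowns give relative errors below $10^{-7}$. The two pieces of that solution are entire functions chosen in advance, so the geometry is absorbed by the jump data. In applications the data come first, and the solution inherits the oscillation. We therefore ask: \emph{for fixed smooth data and a flower with $K$ petals, how wide must the networks be?} The spacing of the petals suggests $K^2$, and the curvature at their tips suggests $K^4$. The answer is neither.

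The existing theory keeps the geometry fixed. This applies to \cite{huwu,wuzhu}, to the contrast-robust loss of \cite{duque}, and to the recent Sobolev and spectral rates for fixed or random features \cite{chenluo,fuwang,limaoxu,mingyu}. Lower bounds for shallow and random networks, such as \cite{siegelxu,yehudai}, concern best approximation. Best approximation in $L^2$ cannot answer our question, because the solutions converge as $K\to\infty$ to a homogenized limit of the kind derived by Nevard and Keller \cite{nevard}. We know of no earlier bound, upper or lower, on the width that a neural solver needs in terms of the number of oscillations of the interface.

The obstruction that we find is a form of locking \cite{babuska}. Its closest relative is the failure of unweighted least-squares formulations at reentrant corners, which is cured by weights that vanish at the corner \cite{costabel,lee}. Our remedy borrows that idea. Here, however, the interface is analytic, and the failure ends at a definite width.

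\textbf{Contributions.} The results are as follows.
\begin{itemize}
\item We prove matching upper and lower bounds for the exponent of the critical width (see Theorem~\ref{thm:main}). For the loss of \cite{huwu} it is $8/3$. The lower bound holds for every $q$, and it persists if the interface penalties are increased together with $K$ (see Corollary~\ref{cor:weights}).
\item We determine the exponent for a family of sampling laws on the interface. If the density behaves like the $\alpha$th power of the distance to the tips, $|\alpha|\le1/2$, the exponent is $2+2/(3+\alpha)$ for $\alpha\le0$ and $2$ for $\alpha>0$. Thus it pays to put fewer points where the curvature is large.
\item We show that the best constant in the bound of the squared $L^2$ error by the loss is of order $K^2$ (see Theorem~\ref{thm:stability}), and that networks below the critical width cannot carry a net flux past the tips at small loss (see Theorem~\ref{thm:flux}).
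\end{itemize}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the results, and section~\ref{sec:proof} proves them. Section~\ref{sec:examples} gives examples, and section~\ref{sec:conclusions} lists the limits of the analysis. The appendices contain the proofs of the a priori estimate and of a sampling lemma.

\section{Preliminaries}\label{sec:prelim}
This section sets up the notation, the family of interfaces and the loss.

\subsection{Notations}
Let $\Omega\subset\R^2$ be a bounded domain with $C^\infty$ boundary, and let $\|\cdot\|_{0,D}$ be the norm of $L^2(D)$. We use polar coordinates $(r,\theta)$ about a fixed point of $\Omega$, with unit vectors $\e_r,\e_\theta$. Put $\rho=\log r$ and $\Delta_0=\partial_\rho^2+\partial_\theta^2=r^2\Delta$. The mean of $f$ over $\theta$ is $\bar f(\rho)$.

We write $X\lesssim Y$ if $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. The constants $C$ and $c>0$ may depend on all fixed quantities, including orders of differentiation, but never on $K,M,q,C_B$. The integer $K$ is always assumed to be large enough.

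\subsection{Elliptic interface problem}
Fix $0<a<r_0$, put $r_\pm=r_0\pm a$ and $\rho_\pm=\log r_\pm$, and assume $\{r\le r_+\}\subset\Omega$. The interface is
\[
\Gamma=\{r=r_0+a\cos K\theta\}.
\]
It separates the inner domain $\Omega_1$ from the outer domain $\Omega_2$. The normal $\n$ points into $\Omega_2$, and $\jump{v}=v_2-v_1$. For fixed positive constants $\beta_1\ne\beta_2$, let $v^*$ solve
\begin{equation}\label{eq:pde}
-\beta_i\Delta v_i=g_i\ \text{ in }\Omega_i,\qquad
\jump{\beta\partial_\n v}=\gamma/K,\quad \jump{v}=0\ \text{ on }\Gamma,\qquad
v_2=g_b\ \text{ on }\partial\Omega .
\end{equation}
The data $g_1,g_2,\gamma,g_b\in C^\infty(\overline\Omega)$ do not depend on $K$. Since $4aK\le|\Gamma|\lesssim K$, the factor $1/K$ keeps the total interface source bounded. We call the data $g_1=g_2=g_b=0$, $\gamma=1$ the \emph{constant interface source}.

Let $h=\pi/K$. Let $y_1$ and $y_2$ be the signed distances from $\theta$ to $2h\mathbb Z$ and to $h+2h\mathbb Z$. In the annulus $\mathcal A=\{r_-<r<r_+\}$,
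\[
\Omega_i\cap\mathcal A=\{|y_i|<h\vartheta_i(\rho)\},\qquad
\vartheta_1=\frac1\pi\arccos\frac{r-r_0}{a},\qquad \vartheta_2=1-\vartheta_1 .
\]
We extend $\vartheta_1,\vartheta_2$ continuously by constants outside $\mathcal A$. On $\overline{\mathcal A}$ define
\[
t=\min\{\rho_+-\rho,\ \rho-\rho_-\},\qquad \tau=t+K^{-2}.
\]
Then $\min\{\vartheta_1,\vartheta_2\}\asymp t^{1/2}$, $|\vartheta_1'|\asymp t^{-1/2}$, and $|\vartheta_1^{(l)}|\lesssim t^{1/2-l}$ for $l\ge1$. On $\Gamma$ we have $a^2\sin^2K\theta=(r_+-r)(r-r_-)\asymp t$, and hence
\begin{equation}\label{eq:ds}
ds\asymp K\tau^{1/2}\,d\theta,\qquad \n\cdot\e_r\asymp K^{-1}\tau^{-1/2}.
\end{equation}
The part of $\Gamma$ where $\tau\le\delta$ therefore has length $O(K\delta)$. Summing over dyadic ranges of $\tau$ gives
\begin{equation}\label{eq:dyadic}
\int_{\Gamma\cap\{\tau\le\delta\}}f(\tau)\,ds\lesssim K\int_{K^{-2}}^{2\delta}f(x)\,dx,\qquad \delta\ge K^{-2},
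\end{equation}
for every positive $f$ with $f(x)\asymp f(x')$ when $x\le x'\le2x$.

\subsection{Neural network method for interface problems}
The interface points are drawn from a probability measure $\nu$ on $\Gamma$ with
\begin{equation}\label{eq:nu}
d\nu\asymp K^{-1}\tau^{\alpha}\,ds,\qquad -\tfrac12\le\alpha\le\tfrac12 .
\end{equation}
The law used in \cite{huwu} is uniform in arclength, and has $\alpha=0$. Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. The expected loss of a pair $u=(u_1,u_2)$ is
\begin{align*}
L(u)={}&\sum_{i=1}^2\frac{\lambda_i^2}{|\Omega_i|}\|\beta_i\Delta u_i+g_i\|_{0,\Omega_i}^2
+\lambda_3^2\big\|\jump{\beta\partial_\n u}-\gamma/K\big\|_\nu^2\\
&+\lambda_4^2\big\|\jump{u}\big\|_\nu^2
+\frac{\lambda_5^2}{|\partial\Omega|}\|u_2-g_b\|_{0,\partial\Omega}^2 .
\end{align*}
Except in Corollary~\ref{cor:weights}, the weights $\lambda_i>0$ are fixed, as in \cite{huwu,liwang}. The empirical loss $L^n$ replaces each of the five means by an average over $n$ independent points.

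We shall use two seminorms and the net flux through the circle of outer tips:
\begin{gather*}
R_\Omega(u)=\sum_{i=1}^2\|\Delta u_i\|_{0,\Omega_i},\qquad
R_\Gamma(u)=K\big\|\jump{\beta\partial_\n u}\big\|_\nu+K\big\|\jump{u}\big\|_\nu,\\
\Phi(u)=\beta_2\int_{r=r_+}\partial_ru_2\,ds .
\end{gather*}
By the divergence theorem,
\begin{equation}\label{eq:balance}
\Phi(u)=\sum_{i=1}^2\int_{\Omega_i\cap\{r<r_+\}}\beta_i\Delta u_i\,d\x+\int_\Gamma\jump{\beta\partial_\n u}\,ds .
\end{equation}
In particular, $\Phi(v^*)=|\Gamma|/K\ge4a$ for the constant interface source.

\section{Main results}\label{sec:main}
We first quantify how well the loss controls the error. We then state the threshold theorem and the two estimates behind it.

\subsection{RaNN method for oscillatory interfaces}
As in \cite{huwu}, the hypothesis space $F(\Omega)$ consists of the pairs
\[
u_i(\x)=\sum_{m=1}^Ma^i_m\tanh(\w^i_m\cdot\x+b^i_m),\qquad
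\sum_{m=1}^M(1+|\w_m^i|)^2|a^i_m|\le C_B,\qquad i=1,2,
\]
with fixed hidden parameters in $[-q,q]^3$. Unless stated otherwise, these are independent samples from a density $\pi_{\w,b}$ with
\begin{equation}\label{eq:density}
A^{-1}\le q^3\pi_{\w,b}\le A\quad\text{on }[-q,q]^3,
\end{equation}
where $A\ge8$ is an arbitrary constant. This includes the uniform law. By a \emph{RaNN estimator} we mean any $\hat u\in F(\Omega)$ with
\begin{equation}\label{eq:estimator}
L(\hat u)\le\min_{u\in F(\Omega)}L(u)+K^{-3}.
\end{equation}

\begin{remark}
This definition covers the minimizer of $L^n$ for large $n$. Each residual is a combination of $2M+1$ fixed, uniformly bounded functions, with coefficients of $\ell^1$ norm at most $1+2C_B$. Hoeffding's inequality for their pairwise products gives $\sup_{F(\Omega)}|L-L^n|\lesssim(1+C_B)^2(\log(MK)/n)^{1/2}$ with probability at least $1-1/K$. Hence \eqref{eq:estimator} holds once $n\ge K^7(1+C_B)^4\log(2M)$.
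\end{remark}

\begin{theorem}\label{thm:stability}
Every pair $u\in H^2(\Omega_1)\times H^2(\Omega_2)$ satisfies
\begin{equation}\label{eq:apriori}
\|u\|_{0,\Omega}\lesssim R_\Omega(u)+R_\Gamma(u)+\|u_2\|_{0,\partial\Omega}.
\end{equation}
Consequently $\|v^*\|_{0,\Omega}\lesssim1$ and
\begin{equation}\label{eq:certificate}
\|u-v^*\|_{0,\Omega}^2\lesssim K^2L(u).
\end{equation}
The factor $K^2$ cannot be replaced by $o(K^2)$.
\end{theorem}
\begin{proof}
Estimate \eqref{eq:apriori} is proved in Appendix~\ref{app:apriori}. Applying it to $v^*$ and to $u-v^*$ gives the two consequences.

For small $\varrho>0$, take a radial cutoff $\zeta$ that equals $1$ near $r=r_+$, vanishes for $r\ge r_++\varrho$, and has $|\Delta\zeta|\lesssim\varrho^{-2}$. Green's formula gives $\Phi(u)=\beta_2\int_{r>r_+}(u_2\Delta\zeta-\zeta\Delta u_2)$, so $|\Phi(u)|\lesssim\varrho^{-3/2}\|u\|_{0,\Omega}+\varrho^{1/2}R_\Omega(u)$. Taking $\varrho$ to be a small constant, we obtain
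\begin{equation}\label{eq:fluxerror}
|\Phi(u)|\gtrsim1\ \text{ and }\ R_\Omega(u)\lesssim1\quad\Longrightarrow\quad\|u\|_{0,\Omega}\gtrsim1 .
\end{equation}
For the constant interface source this gives $\|v^*\|_{0,\Omega}\gtrsim1$, whereas $L(0)=\lambda_3^2K^{-2}$.
\end{proof}

\subsection{Theoretical analysis}
Define
\[
p=\begin{cases}1+\dfrac1{3+\alpha},&-\tfrac12\le\alpha\le0,\\[6pt] 1,&\phantom{-}0<\alpha\le\tfrac12.\end{cases}
\]
The main theorem identifies $K^{2p}$ as the critical width. For uniform sampling, $2p=8/3$.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1/5$. There is $c>0$ such that each of the following holds, with probability at least $1-K^{-c}$, for every RaNN estimator $\hat u$.
\begin{itemize}
\item[(a)] Let $M\le K^{2p-\epsilon}$ and $C_B\le K^A$, and let $q>0$ be arbitrary. For the constant interface source,
\[
|\Phi(\hat u)|\lesssim(\log K)^{-1/2},\qquad \|\hat u-v^*\|_{0,\Omega}\ge c .
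\]
If $\nu$ is uniform in arclength, then $\|\hat u\|_{0,\Omega}\lesssim(\log K)^{-1/4}$, so the relative error tends to $1$.
\item[(b)] Let $M\ge K^{2p+\epsilon}$, $C_B\ge K^8$ and $q=K^{p+\epsilon/4}$. For all data in \eqref{eq:pde},
\[
\|\hat u-v^*\|_{0,\Omega}\lesssim K^{-c}.
\]
\end{itemize}
\end{theorem}

The failure in (a) does not come from best approximation. By Lemma~\ref{lem:construction}, $v^*$ converges in $L^2(\Omega)$ as $K\to\infty$, so any fixed $L^2$ accuracy is available at a width independent of $K$. Part (a) rests instead on the following inequality.

\begin{theorem}\label{thm:flux}
Let $0<\epsilon\le1/5$ and $C_B\le K^A$. Assume one of the following:
\begin{itemize}
\item[(i)] $q\le K^{p-\epsilon/4}$, with any width and any hidden parameters in $[-q,q]^3$;
\item[(ii)] $M\le K^{2p-\epsilon}$, with any $q$ and with hidden parameters sampled as in \eqref{eq:density}.
\end{itemize}
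Then every $u\in F(\Omega)$ satisfies
\begin{equation}\label{eq:flux}
|\Phi(u)|\lesssim\frac{R_\Omega(u)+R_\Gamma(u)+\|u\|_{0,\Omega}+1}{\sqrt{\log K}}+\one_{\alpha>0}\,R_\Omega(u).
\end{equation}
This holds always in case (i), and with probability at least $1-K^{-c}$ in case (ii).
\end{theorem}

The proof of Theorem~\ref{thm:main}(a) uses $F(\Omega)$ only through \eqref{eq:flux} and $0\in F(\Omega)$. Its conclusion therefore also holds in case (i), where even training the hidden layer within the cube does not help. Part (b) follows from the next theorem.

\begin{theorem}\label{thm:approx}
Under the assumptions of Theorem~\ref{thm:main}(b), $\min_{F(\Omega)}L\lesssim K^{-2-c}$ with probability at least $1-K^{-c}$.
\end{theorem}

The following heuristic explains the value of $p$. The outer network cannot resolve a petal narrower than $1/q$, so it is nearly harmonic across the petals down to the depth $\delta=(K/q)^2$. In this layer the inner network can match its values or its flux, but not both. Matching the values costs $K^{-2}\int_{K^{-2}}^\delta t^{\alpha-1}dt$ in the loss, and matching the flux costs $\delta^{3+\alpha}$. Cancelling the net flux by a residual spread over all of $\Gamma$ costs only $K^{-2}$. For $\alpha\le0$ the integral is unbounded, so the minimizer keeps the flux only if $\delta^{3+\alpha}\ll K^{-2}$, that is, if $q\gg K^p$. Finally, features of steepness $q$ are useful only if there are about $q^2$ of them.

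Letting the penalty weights depend on $K$ does not remove the obstruction, as long as the value jump is penalized at least as strongly as the flux jump, up to a constant.

\begin{corollary}\label{cor:weights}
Let $\alpha\le0$, and suppose that \eqref{eq:flux} holds on $F(\Omega)$. Let the weights depend on $K$ in any way subject to $\lambda_3\le A\lambda_4$. Then there are data, with one of $g_1,g_2,\gamma$ equal to $1$ and all others zero, for which every $u\in F(\Omega)$ with $L(u)\le2L(0)$ has $\|u-v^*\|_{0,\Omega}\ge c$. The constant $c$ does not depend on the weights.
\end{corollary}

\section{Proof of main results}\label{sec:proof}
We first deduce the main theorem and the corollary from Theorems~\ref{thm:stability}, \ref{thm:flux} and \ref{thm:approx}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (b) follows from Theorem~\ref{thm:approx}, \eqref{eq:estimator} and \eqref{eq:certificate}.

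In part (a), $L(\hat u)\le L(0)+K^{-3}\lesssim K^{-2}$. Hence $R_\Omega(\hat u)\lesssim K^{-1}$ and $R_\Gamma(\hat u)\lesssim1$, and Theorem~\ref{thm:stability} gives $\|\hat u\|_{0,\Omega}\lesssim1$. By Theorem~\ref{thm:flux}, $|\Phi(\hat u)|\lesssim(\log K)^{-1/2}$. Since $\Phi(v^*)\ge4a$, the lower bound follows from \eqref{eq:fluxerror} applied to $\hat u-v^*$.

Now let $\nu=ds/|\Gamma|$, and let $L_0$ be the loss for zero data. Expanding the square and using \eqref{eq:balance},
\[
L_0(\hat u)=L(\hat u)-L(0)+\frac{2\lambda_3^2}{K|\Gamma|}\int_\Gamma\jump{\beta\partial_\n\hat u}\,ds
\lesssim K^{-3}+K^{-2}\big(|\Phi(\hat u)|+R_\Omega(\hat u)\big).
\]
Thus $\|\hat u\|_{0,\Omega}^2\lesssim K^2L_0(\hat u)\lesssim(\log K)^{-1/2}$ by \eqref{eq:certificate}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weights}]
Let $\lambda=\min\{\lambda_1,\lambda_2,\lambda_3/K\}$. Take $g_1=1$, $g_2=1$ or $\gamma=1$ according to which entry is smallest. Then $L(0)=\lambda^2$, so $L(u)\le2L(0)$ implies $R_\Omega(u)+R_\Gamma(u)\lesssim1$. We may assume $\|u-v^*\|_{0,\Omega}\le1$, and then $\Phi(u)=o(1)$ by \eqref{eq:flux}. By \eqref{eq:balance}, $|\Phi(v^*)|$ equals $|\Omega_1|$, $|\Omega_2\cap\mathcal A|$ or $|\Gamma|/K$, and each is bounded below. Apply \eqref{eq:fluxerror} to $u-v^*$.
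\end{proof}

Subsections~\ref{sec:lower} and \ref{sec:upper} prove Theorems~\ref{thm:flux} and \ref{thm:approx}, respectively.

\subsection{Flux estimate}\label{sec:lower}
In the next three lemmas, $0<\kappa\le1/40$ is fixed, $1\le q\le K^{p-2\kappa}$ and $C_B\le K^A$. The width and the hidden parameters are arbitrary. For $u\in F(\Omega)$, both networks are defined on all of $\R^2$, and
\begin{equation}\label{eq:bernstein}
\|u_i\|_{C^l(\R^2)}\lesssim K^Aq^l,\qquad \|\Delta u_i\|_{C^l(\R^2)}\lesssim K^Aq^l,\qquad l\ge0 .
\end{equation}
We abbreviate $P=R_\Omega(u)+K^{-1}$.

\begin{lemma}\label{lem:arcs}
Let $I'\subset I$ be intervals of $\theta$ with $|I'|\ge|I|/3$ and $q|I|\lesssim K^{-\kappa}$. For every $r\le r_+$,
\[
\int_I|\Delta u_i|^2\,d\theta\lesssim\int_{I'}|\Delta u_i|^2\,d\theta+K^{-2}|I| .
\]
\end{lemma}
\begin{proof}
Fix an integer $N\ge(A+1)/\kappa$. By \eqref{eq:bernstein}, $\Delta u_i$ differs on $I$ by $O(K^A(q|I|)^N)=O(K^{-1})$ from a polynomial in $\theta$ of degree less than $N$. For such polynomials the norms of $L^2(I)$ and $L^2(I')$ are equivalent, with a constant depending only on $N$.
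\end{proof}

The next lemma is the source of the exponent $p$.

\begin{lemma}\label{lem:tips}
If $\alpha\le0$, then $|\Phi(u)|\log K\lesssim P+R_\Gamma(u)\sqrt{\log K}$.
\end{lemma}
\begin{proof}
Let $t_*=K^{2-2p}$, so that $t_*^{3+\alpha}=K^{-2}$ and $K^{-4/5}\le t_*\le K^{-2/3}$. Put $t_1=K^\kappa t_*$ and $t_2=K^{2\kappa}t_*$. In this proof $t=\rho_+-\rho$ may be negative. Set
\[
S=\{|t|<t_2\},\qquad T=S\cap\Omega_1,\qquad \Gamma_T=S\cap\Gamma .
\]
Gradients and integrals are taken in the coordinates $(\rho,\theta)$, which are conformal and have bounded distortion on $S$.

\emph{Step 1. The outer network in $S$.} A circle in $S$ meets each petal in an arc of angular length $O(t_2^{1/2}/K)=O(K^{\kappa-p})$. The adjacent arc $I'$ of the same length lies in $\Omega_2$. Apply Lemma~\ref{lem:arcs} with $I$ the union of the two arcs, sum over the petals and integrate in $\rho$. This gives
\begin{equation}\label{eq:across}
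\|\Delta_0u_2\|_{0,S}\lesssim P .
\end{equation}
Since $\bar u_2''$ is the angular mean of $\Delta_0u_2$,
\begin{equation}\label{eq:mean}
\bar u_2'(\rho)=\frac{\Phi(u)}{2\pi\beta_2}+O(|t|^{1/2}P)\quad\text{in }S .
\end{equation}
Let $w$ be the average of $u_2-\bar u_2$ over the rotations by multiples of $2\pi/K$. Its angular frequencies are nonzero multiples of $K$, and $\|\Delta_0w\|_{0,S}\lesssim P$. Put $E=e^{-|t|/(2t_1)}$ and $X=\|E\nabla w\|_{0,S}$. Then $\|Ew\|_{0,S}\le X/K$. Integration by parts yields
\[
X^2\le K^{-1}X\|\Delta_0w\|_{0,S}+(Kt_1)^{-1}X^2+O(K^{-4}).
\]
Here the boundary terms are negligible by \eqref{eq:bernstein}, since $E^2=\exp(-K^\kappa)$ on $\partial S$. As $Kt_1\to\infty$,
\begin{equation}\label{eq:fluct}
\|E\nabla w\|_{0,S}\lesssim P/K .
\end{equation}

\emph{Step 2. A harmonic test function.} On $T$ define
\[
G=\operatorname{Re}\mathcal G(t+\mathrm iy_1),\qquad \mathcal G(z)=(z+t_*)^{-1/2}e^{-z/t_1}.
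\]
This function is harmonic in each petal, even in $y_1$, and invariant under rotation by $2\pi/K$. For $\operatorname{Re}z=t\ge0$ we have $|\mathcal G^{(l)}(z)|\lesssim(t+t_*)^{-1/2-l}E$. The section of $T$ at depth $t$ has angular measure $O(t^{1/2})$. Therefore
\begin{equation}\label{eq:Gvolume}
\|G\|_{0,T}\lesssim1,\qquad \|E^{-1}\nabla G\|_{0,T}\lesssim t_*^{-3/4}\le K .
\end{equation}
By evenness, $|\partial_\theta G|\lesssim|y_1|(t+t_*)^{-5/2}$, and $|y_1|\lesssim t^{1/2}/K$ in $T$. Together with \eqref{eq:ds}, this gives
\[
|G|\lesssim(\tau+t_*)^{-1/2},\qquad|\partial_\n G|\lesssim K^{-1}\tau^{-1/2}(\tau+t_*)^{-3/2}\quad\text{on }\Gamma_T .
\]
Since $\alpha\le0$, we have $\tau^{-\alpha}\lesssim1$ and $\tau^{-\alpha}(\tau+t_*)^{-3}\le t_*^{-3-\alpha}=K^2$. Hence, by \eqref{eq:dyadic},
\begin{equation}\label{eq:Gboundary}
\int_{\Gamma_T}\big(G^2+|\partial_\n G|^2\big)K\tau^{-\alpha}\,ds\lesssim K\int_\Gamma\frac{ds}{\tau}\lesssim K^2\log K .
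\end{equation}

\emph{Step 3. Green's formula.} Write $(\beta_2-\beta_1)u_2=(\beta_2u_2-\beta_1u_1)-\beta_1(u_2-u_1)$. Integrating the two parts by parts in opposite directions gives
\begin{align*}
(\beta_2-\beta_1)\int_T\nabla G\cdot\nabla u_2={}&\int_{\Gamma_T}\big(G\jump{\beta\partial_\n u}-\beta_1\jump{u}\partial_\n G\big)\,ds\\
&-\int_TG\,\Delta_0(\beta_2u_2-\beta_1u_1)+O(K^{-1}).
\end{align*}
The last term accounts for the arcs $t=t_2$. By \eqref{eq:nu}, \eqref{eq:across}, \eqref{eq:Gvolume} and \eqref{eq:Gboundary}, the right side is $O(R_\Gamma(u)\sqrt{\log K}+P)$.

On the left, rotation invariance allows us to replace $u_2$ by $\bar u_2+w$. The contribution of $w$ is $O(P)$, by \eqref{eq:fluct} and \eqref{eq:Gvolume}. The remainder in \eqref{eq:mean} contributes at most a constant times $P\int_0^{t_2}(t+t_*)^{-3/2}t\,dt\lesssim P$. Thus
\[
\Big|\Phi(u)\int_T\partial_\rho G\Big|\lesssim R_\Gamma(u)\sqrt{\log K}+P .
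\]
Finally, $|y_1|\le h=o(t_*)$, so $G=(1+o(1))\mathcal G(t)>0$ on $T$. Integrating in $\rho$ and using $|\vartheta_1'|\asymp t^{-1/2}$,
\[
\int_T\partial_\rho G=\int_{\Gamma_T}G\,d\theta+o(1)\gtrsim\int_{t_*}^{t_1}\frac{dt}t=\kappa\log K.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:coarse}
If $\alpha>0$, then $|\Phi(u)|\lesssim P+R_\Gamma(u)/K$.
\end{lemma}
\begin{proof}
Now $q\le K^{1-2\kappa}$, so Lemma~\ref{lem:arcs} applies with $I$ a full period of length $2h$. We have $\vartheta_1\ge1/3$ for $r\le r_0+a/2$ and $\vartheta_2\ge1/3$ for $r\ge r_0-a/2$. Therefore
\[
\|\Delta u_1\|_{0,\{r<r_0+a/2\}}+\|\Delta u_2\|_{0,\{r_0-a/2<r<r_+\}}\lesssim P .
\]
Let $j=u_2-u_1$. The divergence theorem gives $\bar j'=\Phi(u)/(2\pi\beta_2)+O(P)$ for $|r-r_0|<a/2$.

Each circle in this range contains $K$ equally spaced points of $\Gamma$. The mean of $j$ over these points differs from $\bar j$ by at most the sum of the moduli of its Fourier coefficients at the nonzero multiples of $K$. By \eqref{eq:bernstein}, this sum is $O(K^A(q/K)^l)=O(K^{-1})$ for large fixed $l$. Hence the $L^2(d\rho)$ norm of $\bar j$ on this range is $O(\|\jump u\|_\nu+K^{-1})$. Comparing this with the formula for $\bar j'$ proves the claim.
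\end{proof}

It remains to rule out a large $q$ combined with a small width. The next lemma shows that far fewer than $q^2$ features cannot produce a net flux unless $u$ or $\Delta u$ is large. This agrees with the scaling $q\asymp M^{1/2}$ used empirically in \cite{luju}. The test function in the proof is a sum of ridgelets in the sense of \cite{candes}.

\begin{lemma}\label{lem:sparse}
Let $0<\epsilon'\le1$, $M\le q^{2-\epsilon'}$ and $C_B\le q^{2A}$, and assume \eqref{eq:density}. For large $q$, with probability at least $1-q^{-c}$, every $u\in F(\Omega)$ satisfies
\[
|\Phi(u)|\lesssim q^{-c}\big(R_\Omega(u)+\|u\|_{0,\Omega}+1\big).
\]
\end{lemma}
\begin{proof}
Only $u_2$ is involved, and we drop the superscript on its parameters. Let $\e(\phi)=(\cos\phi,\sin\phi)$. Represent the line $\e(\phi)\cdot\x=s$ by $(\phi,s)$, identified with $(\phi+\pi,-s)$. We give the space of lines the quotient of the metric $|\phi-\phi'|+|s-s'|$. Moving the origin to a point of $\Omega$ changes this metric by a bounded factor. The $m$th feature is $\tanh(|\w_m|(\e(\phi_m)\cdot\x-s_m))$. The triple $(|\w_m|,\phi_m,s_m)$ has density at most $Aq^{-3}|\w_m|^2$, and $|\w_m|\le2q$. Put
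\[
\Lambda=q^{\epsilon'/20},\qquad m_0=\lceil3/\epsilon'\rceil,\qquad \Theta=\Lambda^{1/(m_0+2)},
\]
so that $Mq^{-2}\le\Lambda^{-20}$.

\emph{Step 1. The lines are sparse.} Call $m'\ne m$ a predecessor of $m$ if $|\w_{m'}|\le|\w_m|$ and the two lines are within distance $\Lambda^3/|\w_{m'}|$. With probability $1-O(\Lambda^{-10})$, the following hold:
\begin{itemize}
\item[(E1)] the numbers $|\w_m|$ are distinct and at least $\Lambda^5$;
\item[(E2)] each $m$ has at most $m_0$ predecessors;
\item[(E3)] $\sum|\w_m|^{-2}\le\Lambda^{-10}$, where the sum is over the lines passing within distance $1$ of $\Omega$.
\end{itemize}
Indeed, (E1) fails with probability $O(M\Lambda^{10}q^{-2})$. Given feature $m$, each other feature is a predecessor independently, with probability $O(\Lambda^6q^{-2})$. So (E2) fails with probability at most $M(C\Lambda^{-14})^{m_0+1}=O(\Lambda^{-14})$. The sum in (E3) has mean $O(Mq^{-2})$, and Markov's inequality applies.

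On this event, choose numbers $\ell_m\in[\Theta/|\w_m|,\Lambda/|\w_m|]$ in order of increasing $|\w_m|$. We require $\ell_m$ to be an integer power of $\Theta$ that differs from $\ell_{m'}$ for every predecessor $m'$. This is possible because the interval contains at least $m_0+1$ such powers. Note that $\ell_m\le\Lambda^{-4}$.

\emph{Step 2. A function of lines that vanishes near every feature.} Fix any $\x_0\in\Omega$ and take it as the origin. Consider the boxes
\[
\{|\phi-\phi_m|\le\Theta\ell_m,\ |s-s_m|\le2\ell_m\}
\]
in the space of lines. If two boxes meet, one index is a predecessor of the other. Hence a line lies in at most $m_0+1$ boxes, and their numbers $\ell_m$ are distinct.

Let $N$ be a large fixed integer. Choose $\zeta\in C_c^\infty(-1,1)$ with $\zeta(0)=1$. Choose $\eta\in C_c^\infty(-2,2)$ with $\eta=1$ on $[-1,1]$ and with vanishing moments of orders $0,\dots,2N$. Set
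\[
\eta_m(\phi,s)=\zeta\Big(\frac{\phi-\phi_m}{\Theta\ell_m}\Big)\,\eta\Big(\frac{s-s_m}{\ell_m}\Big).
\]
Let $\varphi$ be a standard radial mollifier of radius $1/\Theta$, and let $H_0(\phi,s)$ be its Radon transform. The function $H=H_0\prod_m(1-\eta_m)$ is $O(\Theta)$, and $H(\phi_m,s)=0$ for $|s-s_m|\le\ell_m$. Telescoping at each point in order of decreasing $\ell_m$ gives
\[
H_0-H=\sum_m\eta\Big(\frac{s-s_m}{\ell_m}\Big)c_m,\qquad
c_m=\zeta\Big(\frac{\phi-\phi_m}{\Theta\ell_m}\Big)H_0\prod_{\ell_{m'}>\ell_m}(1-\eta_{m'}).
\]
In the last product $\ell_{m'}\ge\Theta\ell_m$. So the derivatives of $c_m$ of order $l$ are $O(\Theta(\Theta\ell_m)^{-l})$. Replace $c_m$ by its Taylor polynomial in $s$ at $s_m$, of degree less than $N$. This turns the $m$th summand into
\[
H_m=\sum_{j<N}c_{m,j}(\phi)\,\eta^{[j]}\Big(\frac{s-s_m}{\ell_m}\Big),\qquad
\eta^{[j]}(z)=z^j\eta(z),\qquad |c_{m,j}^{(l)}|\lesssim\Theta(\Theta\ell_m)^{-l}.
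\]
We have $H_m=0$ unless $|s_m|\le1/\Theta$. By bounded overlap of the boxes,
\begin{equation}\label{eq:radon}
H_0-\sum_{m=1}^MH_m=H+O(\Theta^{1-N}).
\end{equation}

\emph{Step 3. Inverting the Radon transform.} Define $\psi_m$ through its Fourier transform:
\[
\widehat\psi_m(k\e(\phi))=\int H_m(\phi,s)e^{-\mathrm iks}\,ds
=\ell_me^{-\mathrm iks_m}\sum_{j<N}c_{m,j}(\phi)\,\widehat{\eta^{[j]}}(k\ell_m),
\]
where $k\in\R$ and $|\phi-\phi_m|\le\pi/2$. Each $\widehat{\eta^{[j]}}$ is a Schwartz function that vanishes at $0$ to order greater than $N$. A Cartesian derivative of order $l\le N$ is a combination, with bounded coefficients, of the operators $k^{l_2-l}\partial_\phi^{l_1}\partial_k^{l_2}$ with $l_1+l_2\le l$. Since $|s_m|$ and $\ell_m$ are at most $1/\Theta$, it follows that $\widehat\psi_m\in C^N(\R^2)$ and
\[
|D^l\widehat\psi_m(\boldsymbol\xi)|\lesssim\ell_m\Theta^{1-l}(1+\ell_m|\boldsymbol\xi|)^{-3},\qquad l\le N .
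\]
Thus $|\psi_m(\x)|\lesssim q(1+\Theta|\x|)^{-N}$. Put $\psi=\sum_m\psi_m$ and $\varrho=\Theta^{-1/2}$. Then
\begin{equation}\label{eq:tail}
\int_{|\x|>\varrho/2}|\psi|\,d\x\lesssim q^3\Theta^{1-N/2}.
\end{equation}
By the projection-slice theorem, $\psi$ has Radon transform $\sum_{m\ge1}H_m$. Plancherel's theorem in $s$, bounded overlap and (E3) give
\begin{equation}\label{eq:negnorm}
\|\psi\|_{H^{-1}(\R^2)}^2\lesssim\int\frac{|\widehat\psi|^2}{|\boldsymbol\xi|}\,d\boldsymbol\xi
\lesssim\iint\Big|\sum_{m\ge1}H_m\Big|^2d\phi\,ds\lesssim\Theta^3\sum_{H_m\ne0}\ell_m^2\le\Lambda^{-6}.
\end{equation}

\emph{Step 4. Conclusion.} The gradient of the $m$th feature is $\w_m\operatorname{sech}^2(|\w_m|(\e(\phi_m)\cdot\x-s_m))$. By \eqref{eq:radon} and $|\w_m|\ell_m\ge\Theta$, its integral against $\varphi-\psi$ is $O(\Theta^{1-N}+\Theta e^{-2\Theta})$. Let $\chi$ be a standard cutoff that equals $1$ for $|\x|\le\varrho/2$ and vanishes for $|\x|\ge\varrho$. Using $C_B\le q^{2A}$ and \eqref{eq:tail}, and choosing $N$ large, we obtain
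\[
\int\varphi\nabla u_2\,d\x=\int\chi\psi\nabla u_2\,d\x+O(q^{-1}).
\]
Now let $\x_0$ lie on the circle $r=r_++3\varrho$. The disc of radius $2\varrho$ about $\x_0$ lies in $\Omega_2$. The scaled interior $H^2$ estimate gives $\|\chi\nabla u_2\|_{H^1}\lesssim\varrho^{-2}(R_\Omega(u)+\|u\|_{0,\Omega})$. By \eqref{eq:negnorm},
\[
|\nabla(u_2*\varphi)(\x_0)|\lesssim\Lambda^{-2}\big(R_\Omega(u)+\|u\|_{0,\Omega}\big)+q^{-1}.
\]
This holds on the whole circle. The flux of $\nabla(u_2*\varphi)$ through the circle equals
\[
\int(\one_{\{r<r_++3\varrho\}}*\varphi)\,\Delta u_2\,d\x=\Phi(u)/\beta_2+O\big(\varrho^{1/2}R_\Omega(u)\big),
\]
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flux}]
If $q\le K^{p-\epsilon/4}$, apply Lemma~\ref{lem:tips} or \ref{lem:coarse} with $\kappa=\epsilon/8$, after replacing $q$ by $\max\{q,1\}$. Otherwise we are in case (ii). Since $1\le p\le7/5$, we then have $M\le q^{2-\epsilon/3}$ and $C_B\le q^{2A}$, so Lemma~\ref{lem:sparse} applies.
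\end{proof}

\subsection{Approximation error}\label{sec:upper}
We construct a pair with loss $o(K^{-2})$ that does not resolve the tips, whose radius of curvature is of order $K^{-2}$. The starting point is the homogenized problem for a laminate, as in \cite{nevard}. No homogenization theorem is used. Let
\[
\beta_{\rm a}=\vartheta_1\beta_1+\vartheta_2\beta_2,\qquad \beta_{\rm h}=(\vartheta_1/\beta_1+\vartheta_2/\beta_2)^{-1},
\]
and let $U\in H^1(\Omega)$ be the weak solution of
\[
-\nabla\cdot\big((\beta_{\rm a}\,\e_r\otimes\e_r+\beta_{\rm h}\,\e_\theta\otimes\e_\theta)\nabla U\big)
=\vartheta_1g_1+\vartheta_2g_2-\frac{\gamma}{\pi r}\one_{\mathcal A},\qquad U|_{\partial\Omega}=g_b .
\]
It does not depend on $K$. With $f_i=r^2g_i$, the equation reads
\begin{equation}\label{eq:hom}
J^\rho=\beta_{\rm a}\partial_\rho U,\qquad J^\theta=\beta_{\rm h}\partial_\theta U,\qquad
\partial_\rho J^\rho+\partial_\theta J^\theta+\vartheta_1f_1+\vartheta_2f_2=\frac{r\gamma}{\pi}\one_{\mathcal A}.
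\end{equation}

We work on the half $\mathcal A_+$ of the annulus where $t=\rho_+-\rho$. On the other half everything is the same, with the indices $1$ and $2$ exchanged. For $\delta\ge0$, write $f\in S_\delta^m$ if
\[
|\partial_\rho^l\partial_\theta^kf|\lesssim(t+\delta)^{m-l}\quad\text{on }\mathcal A_+,\qquad l,k\ge0 .
\]

\begin{lemma}\label{lem:regularity}
The function $U$ is smooth on $\{r\le r_-\}$ and on $\overline\Omega\cap\{r\ge r_+\}$. Let $U^+$ be a smooth extension of its restriction to the second set. Then
\[
U-U^+\in S_0^{3/2},\qquad J^\rho-\beta_2\partial_\rho U^+\in S_0^1 .
\]
\end{lemma}
\begin{proof}
Away from $\overline{\mathcal A}$, standard elliptic regularity applies. Near $\overline{\mathcal A}$, the coefficients do not depend on $\theta$ and all $\theta$-derivatives of the source are bounded. Difference quotients and Caccioppoli's inequality give $\partial_\theta^kU\in H^1$ there for every $k$. So all $\partial_\theta^kU$ are continuous, and by \eqref{eq:hom} so are all $\partial_\theta^kJ^\rho$.

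Now regard \eqref{eq:hom} as a first-order system in $\rho$ for $(U,J^\rho)$, and induct on the number of $\rho$-derivatives. Outside $\mathcal A$ this gives smoothness up to the two circles. In $\mathcal A_+$ the coefficients lie in $S_0^0$, and it gives $U,J^\rho,\partial_\rho J^\rho\in S_0^0$. Since $J^\rho-\beta_2\partial_\rho U^+$ vanishes at $t=0$, it lies in $S_0^1$. Finally, $U-U^+$ vanishes at $t=0$, and
\[
\beta_{\rm a}\partial_\rho(U-U^+)=(J^\rho-\beta_2\partial_\rho U^+)+(\beta_2-\beta_1)\vartheta_1\partial_\rho U^+\in S_0^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:construction}
Let $0<\kappa\le1/20$. There are $u_1,u_2\in C^\infty(\R^2)$, supported in a fixed disc, such that
\[
\|u_i\|_{C^l}\lesssim K^{(p+\kappa/2)l}\quad(l\ge0),\qquad L(u)\lesssim K^{-2-c}.
\]
Moreover, $\|v^*-U\|_{0,\Omega}\lesssim K^{-c}$.
\end{lemma}
\begin{proof}
Let $\delta=K^{2-2p-\kappa}$ and $\delta'=\delta^{2/3}$, so that $K^{-17/20}\le\delta\le K^{-\kappa}$. Fix a smooth cutoff $\chi_0$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\chi=\chi_0(t/\delta)$.

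\emph{Step 1. Profiles.} On $\mathcal A_+$ define
\begin{gather*}
U_2=U^++(1-\chi)(U-U^+),\qquad
\tilde J^\theta=\beta_2\partial_\theta U_2+\big(1-\chi_0(t/\delta')\big)(\beta_{\rm h}-\beta_2)\partial_\theta U,\\
\tilde f_1=f_1,\qquad\tilde f_2=f_2-\chi\,(\beta_2\Delta_0U^++f_2).
\end{gather*}
By Lemma~\ref{lem:regularity}, $U_2-U^+\in S^{3/2}_\delta$. The smooth function $\beta_2\Delta_0U^++f_2$ vanishes for $r\ge r_+$, hence to infinite order at $t=0$. Thus $\tilde f_2-f_2=O(K^{-2})$.

The profile $U_1$ depends on the sign of $\alpha$. Write $\tilde J^\rho=\sum_i\vartheta_i\beta_i\partial_\rho U_i$. If $\alpha>0$, we match values and take $U_1=U_2$. If $\alpha\le0$, we match fluxes: we take $U_1=U$ for $t\ge2\delta$ and require
\[
\tilde J^\rho=\beta_2\partial_\rho U^++(1-\chi)(J^\rho-\beta_2\partial_\rho U^+).
\]
This means
\[
\beta_1\partial_\rho U_1=\beta_2\partial_\rho U_2+(\tilde J^\rho-\beta_2\partial_\rho U_2)/\vartheta_1 .
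\]
The last numerator lies in $S_\delta^{1/2}$ and vanishes for $t\le\delta$. In both cases, therefore, $U_1,\partial_\rho U_1\in S_\delta^0$, and Lemma~\ref{lem:regularity} gives
\begin{equation}\label{eq:profiles}
|U_2-U_1|\lesssim\one_{\alpha\le0}\,\delta\,\one_{t\le2\delta},\qquad
|\partial_\rho\tilde J^\rho|\lesssim1+\one_{\alpha>0}\,t^{-1/2}\one_{t\le2\delta}.
\end{equation}
For $t\ge2\delta'$ nothing has been modified: there $U_i=U$, $\tilde J^\rho=J^\rho$, $\tilde J^\theta=J^\theta$ and $\tilde f_i=f_i$. In particular, the definitions on the two halves of $\mathcal A$ fit together.

\emph{Step 2. Expansion across a petal.} Let $N=20$. In $\Omega_i\cap\mathcal A$ set
\[
u_i=\sum_{k=0}^Ny_i^k\,W_{i,k}(\rho,\theta),\qquad W_{i,0}=U_i,\qquad W_{i,1}=\tilde J^\theta/\beta_i-\partial_\theta U_i,
\]
where, for $0\le k\le N-2$,
\begin{equation}\label{eq:recursion}
(k+2)(k+1)W_{i,k+2}+2(k+1)\partial_\theta W_{i,k+1}+\Delta_0W_{i,k}=-\one_{k=0}\,\tilde f_i/\beta_i .
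\end{equation}
In $\Omega_i\setminus\mathcal A$ set $u_i=U$. By induction, for $k\ge1$,
\begin{equation}\label{eq:orders}
W_{1,k}\in S_\delta^{1-k},\qquad W_{2,k}\in S_\delta^{3/2-k},\qquad W_{2,k}=0\ \text{ for }t\le\delta .
\end{equation}
Also $W_{2,1}=0$ for $t\le\delta'$. In particular, $u_2=U^+$ for $t\le\delta$, so $u_2$ is smooth across $r=r_+$. The boundary condition holds exactly.

The left side of \eqref{eq:recursion} is the coefficient of $y_i^k$ in $\Delta_0u_i$. Only the powers $N-1$ and $N$ remain in the residual. Since $h/\delta\lesssim K^{-3/20}$,
\begin{equation}\label{eq:interior}
|\beta_i\Delta u_i+g_i|\lesssim h^{N-1}\delta^{-N}+K^{-2}\lesssim K^{-2}\quad\text{in }\Omega_i .
\end{equation}

\emph{Step 3. Interface residuals.} On a flank of a petal, $y_1=\varsigma h\vartheta_1$ and $y_2=-\varsigma h\vartheta_2$ with $\varsigma=\pm1$. In particular, $|y_1|\lesssim ht^{1/2}$. The normal derivative is
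\[
\partial_\n=r^{-1}\mathfrak n\,(\varsigma\partial_\theta-h\vartheta_1'\partial_\rho),\qquad
\mathfrak n=(1+h^2\vartheta_1'^2)^{-1/2}\asymp(t/\tau)^{1/2}.
\]
By \eqref{eq:orders},
\[
\jump u=U_2-U_1-\varsigma h\sum_i\vartheta_iW_{i,1}+O(h^2/\delta).
\]
The sum is bounded, and it vanishes for $t\ge2\delta'$ by the definition of $\beta_{\rm h}$. Thus
\begin{equation}\label{eq:valuejump}
K|\jump u|\lesssim\one_{\alpha\le0}\,K\delta\,\one_{t\le2\delta}+\one_{t\le2\delta'}+h/\delta .
\end{equation}

Next, $\partial_\theta u_i=\sum_ky_i^kB_{i,k}$, where $B_{i,k}=\partial_\theta W_{i,k}+(k+1)W_{i,k+1}$ and $W_{i,N+1}=0$. By \eqref{eq:recursion},
\[
\beta_iB_{i,0}=\tilde J^\theta,\qquad
\beta_iB_{i,1}=-(\partial_\theta\tilde J^\theta+\beta_i\partial_\rho^2U_i+\tilde f_i),\qquad
B_{i,2}=-\partial_\theta W_{i,2}-\tfrac12\Delta_0W_{i,1}.
\]
For $i=1$, the terms with $k\ge2$ are $O(h^2t(t+\delta)^{-2})=O(h^2/\delta)$. For $i=2$, we have $|B_{2,2}|\lesssim\delta^{-1/2}+(\delta')^{-3/2}\lesssim1/\delta$, and the terms with $k\ge3$ are $O(h^3(t+\delta)^{-5/2})$. For both indices, \eqref{eq:orders} gives $h|\vartheta_1'|\,|\partial_\rho(u_i-U_i)|\lesssim h^2/\delta$. Collecting terms,
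\[
\jump{\beta\partial_\n u}=\frac{h\mathfrak n}{r}\Big(\partial_\rho\tilde J^\rho+\partial_\theta\tilde J^\theta+\sum_i\vartheta_i\tilde f_i
+O\big(h/\delta+h^2(t+\delta)^{-5/2}\big)\Big).
\]
For $t\ge2\delta'$, the main terms add up to $r\gamma/\pi$ by \eqref{eq:hom}, and $1-\mathfrak n\lesssim h/\delta$. For $t\le2\delta'$ we use \eqref{eq:profiles}. Hence
\begin{equation}\label{eq:fluxjump}
\big|K\jump{\beta\partial_\n u}-\gamma\big|\lesssim\one_{\alpha>0}\,\tau^{-1/2}\one_{t\le2\delta}+\one_{t\le2\delta'}+h/\delta+h^2(t+\delta)^{-5/2}.
\end{equation}
Square \eqref{eq:valuejump} and \eqref{eq:fluxjump}, integrate them using \eqref{eq:dyadic} and \eqref{eq:nu}, and use \eqref{eq:interior}. We obtain
\[
K^2L(u)\lesssim\one_{\alpha\le0}\,K^2\delta^{3+\alpha}+\one_{\alpha>0}\,\delta^\alpha+(\delta')^{1+\alpha}+(h/\delta)^2+h^4\delta^{\alpha-4}+K^{-2}.
\]
For $\alpha\le0$ the first term equals $K^{-\kappa(3+\alpha)}$. Also $h^4\delta^{\alpha-4}\le h^4\delta^{-9/2}\lesssim K^{-7/40}$. Every term is therefore $O(K^{-c})$.

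\emph{Step 4. Extension.} Let $\ell=h\delta^{1/2}\asymp K^{-p-\kappa/2}$. Smooth the sawtooth $y_i(\theta)$ within distance $c\ell$ of its jumps. This gives a periodic function $Y_i$ with $|Y_i^{(l)}|\lesssim h\ell^{-l}$. Wherever some $W_{i,k}$ with $k\ge1$ is nonzero, the other phase has volume fraction $\gtrsim\delta^{1/2}$. For small $c$, replacing $y_i$ by $Y_i$ therefore does not change $u_i$ in $\Omega_i$.

The formula of Step 2 now defines $u_1$ on $\{r\le r_+\}$ and $u_2$ on $\overline\Omega\cap\{r\ge r_-\}$. Their derivatives of order $l$ are $O(\ell^{-l})$, because $\ell\le h\le\delta$. The two domains do not depend on $K$. Stein's extension operator for a Lipschitz domain is bounded on every $W^{l,\infty}$ \cite[Chapter VI]{stein}. Applying it and then a fixed cutoff gives the required functions on $\R^2$.

Finally, $|u_i-U|\lesssim\delta$ in $\Omega_i$, and $\|u-v^*\|_{0,\Omega}\lesssim K^{-c}$ by \eqref{eq:certificate}. This proves the last assertion.
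\end{proof}

The last ingredient is a counterpart of Lemma~\ref{lem:sparse} for widths above $q^2$. Related rates appear in \cite{fuwang,limaoxu}. We need a version for the cube law that controls the output weights.

\begin{lemma}\label{lem:features}
Let $0<\kappa<1$ and $M\ge q^{2+\kappa}$, and assume \eqref{eq:density}. For large $q$, the following holds with probability at least $1-q^{-1}$. Let $v$ be supported in a fixed disc, with $\|v\|_{C^l}\lesssim q^{(1-\kappa)l}$ for all $l$. Then there are real coefficients $a_m$ with
\[
\Big\|v-\sum_{m=1}^Ma_m\tanh(\w_m\cdot\x+b_m)\Big\|_{C^2(\overline\Omega)}\lesssim q^{-2},\qquad
\sum_{m=1}^M(1+|\w_m|)^2|a_m|\lesssim q^5 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:features}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Take $u_1,u_2$ from Lemma~\ref{lem:construction} with $\kappa=\epsilon/4$, so that $q=K^{p+\kappa}$. Then $K^{p+\kappa/2}\le q^{1-\kappa/3}$, $M\ge q^{2+\kappa/3}$ and $q^5=o(K^8)$. Lemma~\ref{lem:features}, with $\kappa/3$ in place of $\kappa$, gives an element of $F(\Omega)$ within $O(K^{-2})$ of $(u_1,u_2)$ in $C^2$. All five terms of $L$ are means with respect to probability measures, so $L^{1/2}$ changes by $O(K^{-2})$.
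\end{proof}

\section{Examples}\label{sec:examples}
The following examples are consequences of the analysis. No computations are reported.

\textbf{Example 1.} The three simplest ways of sampling $\Gamma$ give three different thresholds. The values of $\alpha$ follow from \eqref{eq:ds}.
\begin{center}
\begin{tabular}{lccc}
\hline
Law of the interface points&$\alpha$&Critical $q$&Critical $M$\\
\hline
Uniform in $\theta$&$-1/2$&$K^{7/5}$&$K^{14/5}$\\
Uniform in arclength&$0$&$K^{4/3}$&$K^{8/3}$\\
Proportional to $(|\sin K\theta|+1/K)\,ds$&$1/2$&$K$&$K^2$\\
\hline
\end{tabular}
\end{center}
The last loss is also obtained by keeping points that are uniform in arclength and multiplying the interface rows of the least-squares system by $(|\sin K\theta|+1/K)^{1/2}$.

\textbf{Example 2.} The benchmark of \cite{huwu,liwang} is posed on a square, with $r_0=0.4$, $a=0.2$ and a rotated polar axis. Smoothness of $\partial\Omega$ was used only for the boundary regularity of $v^*$, $U$ and the dual solution in Appendix~\ref{app:apriori}. On a square, odd reflection gives the same regularity if $g_2$ and $g_b$ vanish near the corners. Theorem~\ref{thm:main} therefore holds on the square for such data, which include the constant interface source.

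\textbf{Example 3.} Locking also occurs when both jumps vanish. Let $\alpha\le0$ and $\gamma=g_b=0$. Let $g_1=g_2=g$, where $g\ge0$ is nonzero and compactly supported in $\mathcal A$. Suppose that
\[
K^{1+\epsilon}\le q\le K^{p-\epsilon/4},\qquad M\ge q^{2+\epsilon},\qquad K^8\le C_B\le K^A,
\]
so that the networks resolve the spacing of the petals. Both volume fractions are bounded below on the support of $g$, so we can smooth the sawtooth $y_i$ at a scale comparable to $1/K$ without changing it in $\Omega_i$ there. The pair $u_i=-r^2gY_i^2/(2\beta_i)$ has $\|u_i\|_{C^l}\lesssim K^l$, and all its residuals are $O(1/K)$. By Lemma~\ref{lem:features}, $L(\hat u)\lesssim K^{-2}$ with probability tending to one. Theorems~\ref{thm:stability} and \ref{thm:flux}(i) then give $\Phi(\hat u)\to0$, while $\Phi(v^*)=-\int g$. By \eqref{eq:fluxerror}, the error stays above a positive constant although $L(\hat u)/L(0)\to0$.

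\section{Conclusions}\label{sec:conclusions}
For a flower with $K$ petals and prescribed data, the RaNN method with uniform interface sampling has critical width $K^{8/3+o(1)}$. The part of this cost beyond $K^2$ comes from a thin layer at the tips, where the minimizer lowers its loss by giving up the net flux. Reducing the weight of that layer lowers the critical width to $K^{2+o(1)}$. Tests whose solutions are chosen independently of the interface do not display this effect.

The results are asymptotic in $K$, for fixed contrast and in two dimensions, and our rates in Theorem~\ref{thm:main}(a) are logarithmic. The lower bounds assume polynomially bounded output weights. They do not cover trained hidden layers with very large weights, or penalties with $\lambda_4\ll\lambda_3$. These cases remain open, as does the least sufficient number of collocation points.

\appendix

\section[Proof of the a priori estimate]{Proof of the estimate \eqref{eq:apriori}}\label{app:apriori}
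\begin{proof}
Let $\mu\in H_0^1(\Omega)$ solve $-\nabla\cdot(\beta\nabla\mu)=w$, where $\|w\|_{0,\Omega}=1$. Since $\Gamma$ is smooth, $\mu$ is $H^2$ on each side of it \cite{chenzou}. The energy estimate, the $L^\infty$ bound for uniformly elliptic equations with an $L^2$ source in the plane \cite[Theorem 8.16]{gt}, and $H^2$ regularity near $\partial\Omega$ give
\[
\|\mu\|_{H^1(\Omega)}+\|\mu\|_{L^\infty(\Omega)}+\|\nabla\mu\|_{0,\partial\Omega}\lesssim1 .
\]
None of these bounds depends on $\Gamma$.

To bound the flux on $\Gamma$ we use a Rellich identity, as in \cite{efv}. Let $\mathbf X$ be a fixed smooth field with compact support in $\Omega$ that equals $r\e_r$ for $r\le r_+$. In each $\Omega_i$, the field
\[
\mathbf Z=\beta\big(|\nabla\mu|^2\mathbf X-2(\mathbf X\cdot\nabla\mu)\nabla\mu\big)
\]
has divergence $O(|\nabla\mu|^2+|w||\nabla\mu|)$. The tangential derivative $\partial_s\mu$ and the flux $\beta\partial_\n\mu$ are continuous across $\Gamma$. Hence
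\[
\jump{\mathbf Z\cdot\n}=(\beta_2-\beta_1)(\mathbf X\cdot\n)\Big((\partial_s\mu)^2+\frac{(\beta\partial_\n\mu)^2}{\beta_1\beta_2}\Big).
\]
The divergence theorem gives $\int_\Gamma(\mathbf X\cdot\n)(\beta\partial_\n\mu)^2ds\lesssim1$. By \eqref{eq:ds} and $\alpha\le1/2$, we have $\mathbf X\cdot\n\gtrsim K^{-1}\tau^{-\alpha}$. Together with \eqref{eq:dyadic}, this yields
\[
\int_\Gamma\big(\mu^2+(\beta\partial_\n\mu)^2\big)K\tau^{-\alpha}\,ds\lesssim K^2 .
\]
Green's formula, with the outer normal on $\partial\Omega$, reads
\[
\int_\Omega uw=-\sum_i\int_{\Omega_i}\mu\,\beta_i\Delta u_i-\int_\Gamma\mu\jump{\beta\partial_\n u}+\int_\Gamma\jump u\,\beta\partial_\n\mu-\int_{\partial\Omega}u_2\,\beta_2\partial_\n\mu .
\]
Apply the Cauchy--Schwarz inequality with \eqref{eq:nu}, and take the supremum over $w$.
\end{proof}

\section[Proof of the sampling lemma]{Proof of Lemma~\ref{lem:features}}\label{app:features}
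\begin{proof}
We interpolate in the hidden parameters, as is done for smoothly parameterized dictionaries in \cite{siegelxu}. Let $\Omega\subset\{|\x|<R\}$ with $R\ge1$, and put $q_0=q/(8R)$. Define
\[
\Psi_z(\x)=\tanh\big(z_1(q_0\,\e(z_2/q_0)\cdot\x+z_3)\big),\qquad
z\in Z=[1,2]\times[0,2\pi q_0+1]\times[-\tfrac q4,\tfrac q4+1].
\]
All derivatives of $(z_1,X)\mapsto\tanh(z_1X)$ are bounded on $[1,2]\times\R$. So every $z$-derivative of $\Psi_z$ has norm $O(q^2)$ in $C^2(\overline\Omega)$.

The hidden parameters of $\Psi_z$ lie in $[-q,q]^3$. The map $z\mapsto(\w,b)$ is injective on unit cubes and has Jacobian $z_1^2q_0$. Let $\ell=q^{-\kappa/4}$. By \eqref{eq:density}, a cube in $Z$ of side comparable to $\ell$ has probability $\gtrsim\ell^3q^{-2}$. It contains no sampled feature with probability at most $\exp(-cq^{\kappa/4})$. Fix $c_0>0$. By a union bound over a grid, with probability at least $1-q^{-1}$ every ball of radius $c_0\ell$ in $Z$ contains a sampled feature.

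Fix a degree $D$ with $\ell^{D+1}\le q^{-7}$, and fix nodes in $(0,1)^3$ that are unisolvent for polynomials of degree at most $D$. Choose $c_0$ so small that moving each node by at most $c_0$ keeps it in $(0,1)^3$ and keeps the Lagrange polynomials uniformly bounded. Suppose that $z+[0,1]^3\subset Z$. Rescale the nodes to $z+[0,\ell]^3$, move them to sampled features, and interpolate. By Taylor's theorem, $\Psi_z$ lies within $O(q^{-5})$, in $C^2(\overline\Omega)$, of a combination of sampled features with $\sum|a_m|\lesssim1$. By convexity, the same is true of any superposition of such $\Psi_z$ with total variation one.

Let $\boldsymbol\xi=kq_0\e(\phi)$ with $0\le k\le8R$ and $0\le\phi<2\pi$. Put $X=q_0\e(\phi)\cdot\x$, so that $|X|\le q/8$ in $\Omega$. Then
\[
\int_\R\operatorname{sech}^2(X+z_3)\,e^{-\mathrm ikz_3}\,dz_3=\frac{\pi k}{\sinh(\pi k/2)}\,e^{\mathrm i\boldsymbol\xi\cdot\x},
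\]
and the factor on the right is bounded below. Truncating the integral to $|z_3|\le q/4$ costs $O(q^2e^{-q/4})$ in $C^2(\overline\Omega)$. Integration by parts writes the truncated integral as a superposition of the functions $\Psi_{(1,q_0\phi,z_3)}$ with total variation $O(q)$. Hence every plane wave with $|\boldsymbol\xi|\le q$ lies within $O(q^{-4})$ of a network with complex coefficients and $\sum|a_m|\lesssim q$.

Finally, $|\hat v(\boldsymbol\xi)|\lesssim(1+q^{\kappa-1}|\boldsymbol\xi|)^{-l}$ for all $l$. Thus $\int|\hat v|\lesssim q^2$ and $\int_{|\boldsymbol\xi|>q}|\boldsymbol\xi|^2|\hat v|\lesssim q^{-2}$. Fourier inversion gives a network with error $O(q^{-2})$ and $\sum|a_m|\lesssim q^3$. Taking real parts completes the proof.
\end{proof}

\end{document}
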